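# Outliers and the power of permutation tests for complete block designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many outliers are needed to hide treatment effects from the permutation test based on the likelihood ratio like statistic $\Lambda$ of Samonenko and Robinson. One large positive outlier can defeat the permutation $F$-test. We show that the $\Lambda$-test, though also based on the treatment means, withstands any number of them unless every below-average treatment receives one. From this we obtain the rates at which the type II error probabilities of both tests tend to zero, for errors with regularly varying, Weibull, exponential or lighter tails. The $\Lambda$-test attains the best rate possible for a Schur-convex function of the treatment means, at all levels below $1/2$ in the first case and at small levels in the others. The $F$-test attains this rate for normal errors, but can miss it by a power of the number of blocks for long tailed errors.

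## 1. Introduction

Permutation tests for randomized blocks go back to Fisher (1935) and are usually carried out with the $F$-statistic. Samonenko and Robinson (2015), following work of Kolassa and Robinson (2011) on the one-way layout, proposed another statistic $\Lambda$. It is the Legendre transform of the permutation cumulant generating function, evaluated at the treatment means. They described its domain and approximated its null distribution. In simulations with ten blocks they also found $\Lambda$ more powerful than $F$ for long tailed errors and equally powerful for normal errors. We know of no theorem comparing the power of the two tests.

A gain is at first surprising. Given the ordered values in each block, both statistics are functions of the treatment means, and near the origin they are equivalent to first order. The classical theory of the power of permutation tests, as in Hoeffding (1952) and Robinson (1973), is concerned with limiting power and is not suited to separating them. We therefore fix the alternative and the level, as Hodges and Lehmann (1956) did, and ask how each test comes to miss a real effect.

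With long tailed errors it does so because of a few outliers, and the number needed differs between the tests. Suppose that there are $b$ blocks, that $m$ treatments are below average and $n$ above, and that the error $\varepsilon$ has regularly varying tails. Put $u=bP(\varepsilon>b)$ and $v=bP(\varepsilon<-b)$. We prove that the type II error probabilities satisfy
$$\beta_F\asymp u+v,\qquad \beta_\Lambda\asymp u^m+v^n+uv .$$
No symmetric convex function of the treatment means gives a smaller order than $\Lambda$, even if it is chosen with knowledge of the effects and the error distribution. For generic effects and small levels, none gives a smaller leading constant.

Counting the outliers that reverse a decision is the idea of test resistance, due to Ylvisaker (1977); see also He, Simpson and Portnoy (1990). He, Jurečková, Koenker and Portnoy (1990) relate such counts to the tail behavior of estimators. That rare events for long tailed sums are caused by the fewest possible large summands is a familiar principle; see Nagaev (1979) and, for several summands, Rhee, Blanchet and Zwart (2019). What is new here is the identification of the configurations that defeat $\Lambda$, when the outliers alter the means, the function $\Lambda$ and the critical value together, and the proof that they also defeat its competitors.

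Section 2 defines the tests and a bound for their power. Section 3 gives two finite-sample theorems on outliers, proved in Section 6. Section 4 gives the type II error probabilities, with proofs in Section 7, and Section 5 contains examples.

## 2. The test statistics and a bound for their power

Let $X=(X_{ij})$ be the $b\times k$ matrix of observations, with row $X_i$ for block $i$. The number of treatments $k\ge2$ is fixed. Let $H=\{z\in\mathbf R^k:\sum z_j=0\}$. For $z\in\mathbf R^k$, write $z^\circ$ for its orthogonal projection on $H$, $|z|$ for its Euclidean norm, $\|z\|=\sum|z_j|$ and $z(B)=\sum_{j\in B}z_j$. Throughout, $B$ denotes a nonempty proper subset of $\{1,\dots,k\}$, and $c,C$ are positive constants not depending on $b$.

The vector of centered treatment means is $\bar X=b^{-1}\sum_iX_i^\circ$. Let $\bar X^*$ be the same vector after independent uniform permutations of the rows, and let $P^*$ and $E^*$ refer to these permutations. For $t,x\in H$, set
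$$\kappa(t)=\frac1b\sum_{i=1}^b\log\frac1{k!}\sum_\pi e^{t^T\pi X_i},\qquad \Lambda(x)=\sup_{t\in H}\{t^Tx-\kappa(t)\}.$$
Dropping the last coordinate gives the definition of Samonenko and Robinson (2015).

A statistic $T$ is a function on $H$ which may depend on the ordered values in each block. Its $p$-value is $p_T=P^*(T(\bar X^*)\ge T(\bar X))$, and the test rejects when $p_T\le\alpha$. The permutation $F$-test is equivalent to the choice $T(x)=|x|$.

For $x,z\in H$, write $x\prec z$ if for every $B$ there is a set $B'$ of the same size with $x(B)\le z(B')$. This is majorization, and $T$ is Schur-convex if $x\prec z$ implies $T(x)\le T(z)$. Symmetric convex functions are Schur-convex [Marshall, Olkin and Arnold (2011)]. Examples are $\Lambda$, $|x|$, the range and the largest absolute coordinate. Every Schur-convex $T$ satisfies
$$p_T\ge p_0:=P^*(\bar X\prec\bar X^*).$$

We study power under the model $X_{ij}=\xi_i+\mu_j+\varepsilon_{ij}$. The block effects $\xi_i$ are arbitrary, $\mu\in H$ is fixed and nonzero, and the errors are independent copies of $\varepsilon$. Put $\beta_T=P(p_T>\alpha)$ and $\beta_0=P(p_0>\alpha)$. Then
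$$\beta_T\ge\beta_0\qquad\text{for every Schur-convex }T.\tag{1}$$

**Remark.** The quantity $p_0$ is only a bound and need not be a valid $p$-value. Tests that abandon the treatment means, such as rank tests, are not subject to (1).

## 3. The effect of outliers

No model is assumed in this section. Write $X=Z+D$ in any way, and think of $Z$ as clean data and $D$ as contamination. Define $\bar Z$ and $\bar Z^*$ as for $X$, and let
$$U_j=\frac1b\sum_iD_{ij}^+,\qquad V_j=\frac1b\sum_iD_{ij}^-,\qquad\sigma^2=\frac1b\sum_i\|Z_i^\circ\|^2,$$
so that $\bar X=\bar Z+(U-V)^\circ$. The behavior of the $\Lambda$-test depends on the sign of
$$d=\max_B\{\bar Z(B)-U(B^c)-V(B)\}.$$
Let $e_1,\dots,e_k$ be the coordinate vectors and $R=|e_j^\circ|=(1-1/k)^{1/2}$. When $\sigma=0$, the exponentials below are read as zero.

**Theorem 1.** (a) *If $d>0$, then $\Lambda(\bar X)\ge2d^2/\sigma^2$ and*
$$p_\Lambda\le C_kb^{3k}e^{-2bd^2/\sigma^2},$$
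*where $C_k$ depends only on $k$.*

*In* (b) *and* (c), *let $D$ have $r\ge1$ nonzero entries, no two in the same block.*

(b) *If $d<0$, then $p_0\ge k^{1-r}-2^ke^{-2bd^2/\sigma^2}$. If both signs occur in $D$, then $k^{1-r}$ may be replaced by $(k-1)k^{1-r}$.*

(c) *If the entries have the same sign and $g=R\|U+V\|-|\bar X|>0$, then $p_F\ge k^{1-r}-\sigma^2/(bg^2)$.*

For a single outlier $bz$ in treatment $j$, the condition $g>0$ reads $|\bar Z|^2+2z\bar Z_j<0$. So, for large $b$, one large positive outlier in any below-average treatment defeats $F$. The next theorem gives the corresponding count for $\Lambda$.

**Theorem 2.** *Let $a=\min_j|\bar Z_j|>0$ and $N=\{j:\bar Z_j<0\}$.*

(a) *If $D\ge0$ and column $j$ of $D$ is zero for some $j\in N$, then $p_\Lambda\le C_kb^{3k}e^{-2ba^2/\sigma^2}$.*

(b) *Suppose that $D$ has one nonzero entry in each column of $N$ and no others, that these lie in different blocks, and that each is at least $b\|\bar Z\|$. Then $p_0\ge1-2^ke^{-2ba^2/\sigma^2}$.*

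To interpret $d$, let $\mathcal C_\Lambda$ be the simplex with vertices $e_j^\circ$ and let $\mathcal C_F$ be its circumscribed ball in $H$. Their support functions on $H$ are
$$h_\Lambda(\theta)=\max_j\theta_j,\qquad h_F(\theta)=R|\theta| .$$
For $\theta=1_B^\circ$, direct calculation gives
$$\theta^T\bar X-\|U\|h_\Lambda(\theta)-\|V\|h_\Lambda(-\theta)=\bar Z(B)-U(B^c)-V(B).\tag{2}$$
Any $\theta\in H$ equals $\sum_{l<k}g_l1_{B_l}^\circ$, where $B_l$ indexes its $l$ largest coordinates and $g_l\ge0$ are the gaps between successive coordinates. Moreover $h_\Lambda(\pm\theta)=\sum g_lh_\Lambda(\pm1_{B_l}^\circ)$. Hence
$$\theta^T\bar X\le\|U\|h_\Lambda(\theta)+\|V\|h_\Lambda(-\theta)+d\,(\max\theta_j-\min\theta_j).\tag{3}$$

**Remark.** By (2) and (3), $d<0$ exactly when $\bar X$ is interior to the polytope $\|U\|\mathcal C_\Lambda-\|V\|\mathcal C_\Lambda$. For $D$ as in Theorem 1(b), this interior is the admissible domain of the data matrix $D$, by Theorem 1 of Samonenko and Robinson (2015). Thus $\Lambda$ is defeated when the means fall in the admissible domain of the outliers alone. For outliers of one sign, $F$ is defeated on the whole circumscribed ball.

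## 4. Type II error probabilities

All limits are taken as $b\to\infty$, with $\alpha$, $\mu$ and the error distribution fixed.

### 4.1. Regularly varying tails

We use the following condition.

**(R)** $E\varepsilon^2<\infty$, and $P(\varepsilon>x)$ is regularly varying with index $-\rho$. The lower tail $P(\varepsilon<-x)$ is either regularly varying with index $-\rho'$ or decreases faster than every power of $x$.

Let $u=bP(\varepsilon>b)$. Let $v=bP(\varepsilon<-b)$ in the first case. In the second, put $v=0$ and omit all terms containing $v$. Let $m$ and $n$ be the numbers of negative and positive coordinates of $\mu$, and define
$$w=u^m\prod_{\mu_j<0}|\mu_j|^{-\rho}+v^n\prod_{\mu_j>0}\mu_j^{-\rho'}+Kuv .$$
Here $K=0$ if $\min(m,n)=1$. Otherwise
$$K=\sum_{j,l=1}^k\iint_{G_{jl}}\rho\rho's^{-\rho-1}t^{-\rho'-1}\,ds\,dt,$$
where $G_{jl}$ is the set of $s,t>0$ with $\mu(B)\le s1\{j\notin B\}+t1\{l\in B\}$ for all $B$.

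**Theorem 3.** *Assume* (R) *and $0<\alpha<1/2$.*

(a) *For the $F$-test,*
$$\beta_F\sim u\sum_{\mu_j<0}\Bigl(\frac{2|\mu_j|}{|\mu|^2}\Bigr)^{\rho}+v\sum_{\mu_j>0}\Bigl(\frac{2\mu_j}{|\mu|^2}\Bigr)^{\rho'}.$$

(b) *We have $w\asymp u^m+v^n+uv$ and, for large $b$,*
$$cw\le\beta_0\le\beta_\Lambda\le(1+o(1))w.$$

(c) *If $\alpha<k^{1-\max(m,n)}$ and no $\mu(B)$ is zero, then $\beta_\Lambda\sim\beta_0\sim w$. When $v=0$, the condition on $\mu$ may be weakened to $\mu_j\ne0$ for all $j$.*

**Corollary 1.** *Under* (R), *for every $\mu\neq0$ and $0<\alpha<1/2$, we have $\limsup\beta_\Lambda/\beta_F\le1$. The ratio tends to zero if $m\ge2$ and either $n\ge2$ or $v=o(u)$.*

Only the terms of $w$ that are linear in $u$ or $v$ need comment. If $m=1$ and the negative coordinate is $-a$, then $|\mu|^2\le2a^2$. So the coefficient of $u$ in (a) is at least $a^{-\rho}$, its coefficient in $w$. The case $n=1$ is the same.

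### 4.2. Weibull, exponential and lighter tails

The next condition covers the squared exponential, gamma and normal distributions.

**(E)** The errors are unbounded above, $-x^{-\gamma}\log P(\varepsilon>x)\to\lambda$ as $x\to\infty$, and $Ee^{-s\varepsilon}<\infty$ for all $s>0$.

For $\nu\in H$ and $T=\Lambda$ or $F$, let
$$\mathcal G_T(\nu)=\{x\in[0,\infty)^k:\nu+x^\circ\in\|x\|\mathcal C_T\}.$$
Then $\mathcal G_\Lambda(\nu)=\{x:x_j\ge\nu_j^-\text{ for all }j\}\subset\mathcal G_F(\nu)$.

**Theorem 4.** *Assume* (E) *with $0<\gamma<1$ and $0<\lambda<\infty$, and let $0<\alpha<k^{2-k}$. For $T=\Lambda$ or $F$,*
$$-b^{-\gamma}\log\beta_T\to\lambda\min_{x\in\mathcal G_T(\mu)}\sum_jx_j^\gamma .$$
*For $\Lambda$ the limit is $\lambda\sum_{\mu_j<0}|\mu_j|^\gamma$, and $\log\beta_\Lambda\sim\log\beta_0$.*

When $\gamma=1$, outliers compete with a small displacement of all the errors. Put
$$\phi(\theta)=\theta^T\mu-\sum_j\log Ee^{-\theta_j\varepsilon},\qquad\Theta_T=\{\theta\in H:h_T(\theta)-\min\theta_j\le\lambda\}.$$

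**Theorem 5.** *Assume* (E) *with $\gamma=1$ and $0<\lambda\le\infty$, and let $0<\alpha<k^{2-k}$. For $T=\Lambda$ or $F$,*
$$-b^{-1}\log\beta_T\to J_T:=\max_{\Theta_T}\phi .$$
*Moreover $\log\beta_\Lambda\sim\log\beta_0$, and the Hodges–Lehmann efficiency of $\Lambda$ relative to $F$ satisfies*
$$1\le J_\Lambda/J_F\le(1+\sqrt k)/2.\tag{4}$$
*If $\lambda=\infty$, then $J_\Lambda=J_F$ and any $\alpha\in(0,1)$ is allowed.*

**Remark.** The bound $k^{2-k}$ is $1/3$ for three treatments and $1/16$ for four. The upper bounds for $\beta_\Lambda$ and $\beta_F$ in Theorems 3–5 hold at every level. We do not determine the exact constants or exponents at levels above the stated ones.

## 5. Examples

Take $k=4$ and $\alpha=0.05$. Table 1 evaluates Theorem 3 for Pareto errors.

**Table 1.** *Asymptotic type II error probabilities when $P(\varepsilon>x)=x^{-3}$, $x\ge1$*

| $\mu$ | $\beta_F$ | $\beta_\Lambda$ and $\beta_0$ |
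|---|---|---|
| $(-3,1,1,1)$ | $b^{-2}/8$ | $b^{-2}/27$ |
| $(-1,-1,1,1)$ | $b^{-2}/4$ | $b^{-4}$ |
| $(-1,-1,-1,3)$ | $b^{-2}/72$ | $b^{-6}$ |

Now let $\mu=a(-1,-1,1,1)$ with $a>0$. For squared standard exponential errors, $-b^{-1/2}\log\beta_\Lambda\to2\sqrt a$. The limit for $F$ is at most $\sqrt{2a}$, since $2ae_1\in\mathcal G_F(\mu)$.

For standard exponential errors, symmetry and concavity reduce Theorem 5 to $\theta=s(-1,-1,1,1)$. We maximize $4as+2\log(1-s^2)$ over $|s|\le1/2$ for $\Lambda$ and over $|s|\le1/(1+\sqrt3)$ for $F$. So $J_\Lambda>J_F$ exactly when $a>1-1/\sqrt3$. For $\mu=a(-3,1,1,1)$ and $\theta=s(-3,1,1,1)$, $s\ge0$, the constraints are $4s\le1$ and $6s\le1$. The efficiency then tends to $3/2$, the upper bound in (4), as $a\to\infty$. For standard normal errors both indices equal $|\mu|^2/2$.

The simulations of Samonenko and Robinson (2015) used $\mu=(-a,0,0,a)$. For this pattern a single outlier must reach the same size, about $ab$, to defeat either test. Our limit theorems do not quantify the gains they saw at $b=10$, but they point to larger gains for other patterns.

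## 6. Proofs of theorems of Section 3

We need a rough bound for the null distribution that holds whatever the outliers are. The expectation below is the normalizing sum of Shtarkov (1987). Chardon, Pathak and Zhivotovskiy (2026) use hyperplane arrangements to bound this sum sharply for binary logistic regression. A cruder argument of that kind is enough here.

**Lemma 1.** *For every $X$, $E^*e^{b\Lambda(\bar X^*)}\le C_kb^{3k}$.*

*Proof.* Let $f_{i\pi\pi'}(t)=t^T(\pi'X_i-\pi X_i)$ and $q_{it}(\pi)=1/\sum_{\pi'}e^{f_{i\pi\pi'}(t)}$. Each $q_{it}$ is a probability distribution, and
$$E^*e^{b\Lambda(\bar X^*)}=\sum_{\pi_1,\dots,\pi_b}\sup_t\prod_iq_{it}(\pi_i).\tag{5}$$
Divide $H$ into classes according to which of the inequalities $f_{i\pi\pi'}(t)\ge l/b$ hold, for integers $|l|\le b^2$. There are $L\le3(k!)^2b^3$ inequalities, and $L$ half-spaces in dimension $k-1$ give at most $(L+1)^{k-1}$ classes.

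Let $t,t'$ be in one class and fix $i,\pi$. If $f_{i\pi\pi'}(t)\ge b$ for some $\pi'$, then $q_{it}(\pi)\le e^{-b}$. Otherwise $e^{f_{i\pi\pi'}(t')}\le e^{1/b}e^{f_{i\pi\pi'}(t)}+e^{-b}$ for every $\pi'$, and we may sum over $\pi'$. In either case
$$q_{it}(\pi)\le(e^{1/b}+k!e^{-b})\,q_{it'}(\pi)+e^{-b}.$$
So, with $t$ restricted to the class of $t'$, the sum (5) is at most $(e^{1/b}+2k!e^{-b})^b\le e^{1+2k!}$. Adding over the classes proves the lemma. $\square$

For uniform $\pi$, the variable $(\pi Z_i^\circ)(B)$ has mean zero and lies in an interval of length $\|Z_i^\circ\|$. The inequalities of Hoeffding (1963) therefore give, for $s,a>0$,
$$E^*e^{sb\bar Z^*(B)}\le e^{bs^2\sigma^2/8},\qquad P^*\Bigl(\min_B\bar Z^*(B)<-a\Bigr)\le2^ke^{-2ba^2/\sigma^2}.\tag{6}$$
Also
$$E^*|\bar Z^*|^2=b^{-2}\sum_i|Z_i^\circ|^2\le\sigma^2/b.\tag{7}$$

*Proof of Theorem 1.* (a) Let $B$ attain the maximum defining $d$, and take $t=s1_B^\circ$ with $s>0$. Then
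$$\Lambda(\bar X)\ge-\frac1b\sum_i\log E^*\exp\bigl[s\{(\pi X_i)(B)-X_i(B)\}\bigr].$$
A permutation changes the sum over $B$ only by bringing in entries from $B^c$ and removing entries of $B$. Hence
$$(\pi D_i)(B)-D_i(B)\le D_i^+(B^c)+D_i^-(B).$$
With (6), this gives $\Lambda(\bar X)\ge sd-s^2\sigma^2/8$. Take $s=4d/\sigma^2$, and apply Markov's inequality with Lemma 1.

(b) Consider the event that, for some $l\ne l'$, all positive entries of $D$ are permuted to treatment $l$ and all negative entries to $l'$. Its probability is $k^{1-r}$ if one sign occurs and $(k-1)k^{1-r}$ if both do. On this event, after adding the same constant vector to each, $\bar X$ and $\bar X^*$ become
$$\bar Z+U-V\quad\text{and}\quad\bar Z^*+\|U\|e_l-\|V\|e_{l'} .$$
The sum of the first vector over $B$ is at most $d+\|U\|$. Choose $B'$ of the same size as $B$, containing $l$ but not $l'$. The sum of the second vector over $B'$ is $\bar Z^*(B')+\|U\|$. So $\bar X\prec\bar X^*$ unless $\min_{B}\bar Z^*(B)<d$, and (6) applies.

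(c) With probability $k^{1-r}$ all entries of $D$ go to one treatment, and then $|\bar X^*|\ge R\|U+V\|-|\bar Z^*|$. Now use (7) and Markov's inequality. $\square$

*Proof of Theorem 2.* For (a), the set $B=\{j\}^c$ shows that $d\ge a$.

For (b), we claim that for each $B$ there is a $B'$ of the same size with
$$\bar Z(B)+U(B)\le U(B')-a.$$
If $B\subset N$ or $B\supset N$, then $\bar Z(B)\le-a$ and we take $B'=B$. Otherwise exchange an element of $B\setminus N$ for one of $N\setminus B$. This increases $U(B)$ by at least $\|\bar Z\|$, which suffices since both $\bar Z(B)$ and $a$ are at most $\|\bar Z\|/2$.

Let $U^*$ be the vector of column means of $D$ after permutation. The outliers from the columns in $B'$ always lie in some set $B''$ of the same size, so $U^*(B'')\ge U(B')$. Hence $(\bar Z+U)(B)\le(\bar Z^*+U^*)(B'')$ whenever $\bar Z^*(B'')\ge-a$, and (6) completes the proof. $\square$

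## 7. Proofs of theorems of Section 4

In this section $T$ is $\Lambda$ or $F$.

**Lemma 2.** *If $b\ge2$ and $p_T>\alpha$, then for every decomposition $X=Z+D$ and every $\theta\in H$,*
$$\theta^T\bar X\le\|U\|h_T(\theta)+\|V\|h_T(-\theta)+C\sigma|\theta|(b^{-1}\log b)^{1/2},$$
*where $C$ depends only on $k$ and $\alpha$.*

*Proof.* For $\Lambda$, Theorem 1(a) gives $d\le C\sigma(b^{-1}\log b)^{1/2}$, and we use (3). For $F$, every permutation satisfies $|\bar X^*|\le R(\|U\|+\|V\|)+|\bar Z^*|$. By (7), $p_F>\alpha$ then requires $|\bar X|\le R(\|U\|+\|V\|)+\sigma(\alpha b)^{-1/2}$. $\square$

For all upper bounds we take
$$D_{ij}=\operatorname{sign}(\varepsilon_{ij})(|\varepsilon_{ij}|-\log b)^+.\tag{8}$$
Then $\sigma\le C\log b$. Also $E\bar Z=\mu$, because the truncated errors have a common mean. For $x,y\in[0,\infty)^k$, let
$$\Delta_T(x,y)=\operatorname{dist}\bigl(\mu+(x-y)^\circ,\ \|x\|\mathcal C_T-\|y\|\mathcal C_T\bigr).$$
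This function has Lipschitz constant at most 2 for the norm $\|x\|+\|y\|$. By Lemma 2, $p_T>\alpha$ implies $\Delta_T(U,V)\le|\bar Z-\mu|+o(1)$. Hoeffding's inequality for $\bar Z$ now gives, for each $\eta>0$ and large $b$,
$$\beta_T\le P(\Delta_T(U,V)\le\eta)+e^{-cb/\log^2b}.\tag{9}$$
The calculation in (2) shows that $\Delta_\Lambda(x,y)\le\eta$ implies
$$\mu(B)\le x(B^c)+y(B)+k\eta\quad\text{for all }B,\tag{10}$$
and (3) gives the converse when $\eta=0$.

*Proof of Theorem 3.* By regular variation, $bP(\varepsilon/b\in ds)/u$ converges weakly to $\rho s^{-\rho-1}ds$ on $(\delta,\infty)$ for each $\delta>0$. The same holds for $-\varepsilon$, with $v$ and $\rho'$, when $v\ne0$.

We first find the order of $w$. If $\min(m,n)=1$, then $uv=o(w)$. Let $m,n\ge2$, and apply (10) with $(x,y)=(se_j,te_l)$. Taking $B=\{i\}$, with $\mu_i>0$ and $i\neq l$, gives $s\ge\mu_i-k\eta$. Taking $B=\{i\}^c$, with $\mu_i<0$ and $i\ne j$, gives $t\ge|\mu_i|-k\eta$. So the closed sets $\{(s,t):\Delta_\Lambda(se_j,te_l)\le\eta\}$ are bounded away from the axes for small $\eta$, and they decrease to $G_{jl}$ as $\eta\downarrow0$. Hence $K<\infty$. Also $K>0$, since $G_{jj}\supset(\|\mu\|,\infty)^2$. In all cases $w\asymp u^m+v^n+uv$, and in particular $w=O(u+v)$.

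*Upper bounds.* Fix a small $\eta>0$, and call an error large if its absolute value exceeds $\delta b$. The variables $W_{ij}=|D_{ij}|1\{|\varepsilon_{ij}|\le\delta b\}$ are independent and bounded by $\delta b$. Their means tend to zero and their second moments are bounded. The inequality of Bennett (1962) gives, for large $b$,
$$P\Bigl(\sum W_{ij}>\eta b\Bigr)\le\Bigl(\frac{2e\sum EW_{ij}^2}{\delta\eta b^2}\Bigr)^{\eta/(2\delta)}=O(b^{-\eta/(2\delta)}).$$
Choose $\delta$ so small that this is $o(w)$. The probability of more than $k$ large errors is also $o(w)$. When $v=0$, so is the probability of any large negative error. Let $bx_j$ and $by_j$ be the absolute totals of the large positive and large negative errors in treatment $j$. Then (9) yields
$$\beta_T\le P(\Delta_T(x,y)\le4\eta)+o(w).$$

For $F$, this event requires a large error, and two or more occur with probability $o(u+v)$. A single large error $bz$ in treatment $j$ must satisfy $|\mu+ze_j^\circ|\le R|z|+4\eta$. These closed sets of $z$ are bounded away from zero, and decrease to $\{z:|\mu|^2+2z\mu_j\le0\}$ as $\eta\downarrow0$. Summing over the cells and using weak convergence gives the upper bound in (a).

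For $\Lambda$ there are three cases.

- If $y=0$, then (10) with $B=\{j\}^c$ gives $x_j\ge|\mu_j|-4k\eta$ whenever $\mu_j<0$. More than $m$ large positive errors occur with probability $O(u^{m+1})$. So this case contributes at most $(1+o(1))u^m\prod_{\mu_j<0}(|\mu_j|-4k\eta)^{-\rho}$.
- If $x=0$, the sets $B=\{j\}$ give the corresponding bound with $v^n$.
- Both signs occur with probability $O(uv)$, which is negligible if $\min(m,n)=1$. Otherwise, apart from probability $o(uv)$, there is one large error of each sign. By the description of $G_{jl}$ above, the contribution is at most $(K_\eta+o(1))uv$, where $K_\eta\to K$ as $\eta\to0$.

Letting $\eta\to0$ gives $\beta_\Lambda\le(1+o(1))w$.

*Lower bounds.* Fix $r$ distinct pairs, each consisting of a treatment and a sign, and an open set $G\subset(\delta,\infty)^r$ of sizes, where $\delta>0$ may be as small as we please. There are $(1+o(1))b^r$ ways to place the pairs in different blocks. For each placement, consider the event that the errors in these cells have the given signs, that their absolute values divided by $b$ form a point of $G$, and that no other error is large. These events are disjoint for different placements and for different sets of pairs.

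Now let $D$ consist of the $r$ chosen errors. The remaining errors are independent of $D$. There is a constant $\sigma_0$ such that, for each $\zeta>0$, with probability tending to one none of the remaining errors is large and
$$|\bar Z-\mu|\le\zeta,\qquad\sigma\le\sigma_0.\tag{11}$$
Suppose that, for some $\zeta$ and all large $b$, these conditions force $p_F>\alpha$ or $p_0>\alpha$. They then contribute to $\beta_F$ or $\beta_0$ at least $(1+o(1))u^{r_+}v^{r_-}$ times the limiting product measure of $G$, where $r_\pm$ count the signs.

For (a), take one error $bz$ in treatment $j$, with $z$ in a bounded open interval whose closure lies in $\{|\mu|^2+2z\mu_j<0\}$. Theorem 1(c) gives $p_F\to1$. Enlarging the intervals and adding over $j$ proves (a).

For (c), first take a positive error of size $x_j>|\mu_j|+\eta$ in each treatment with $\mu_j<0$, and put $x_j=0$ elsewhere. All coordinates of $\mu+x$ are then bounded below by a positive constant. Since $\mu(B)-x(B^c)=-(\mu+x)(B^c)$, we have $d\le-c$ for small $\zeta$. Theorem 1(b) gives $p_0\ge k^{1-m}-o(1)>\alpha$. Letting $\eta\to0$ gives the first term of $w$, and changing signs gives the second.

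For the third term, take a positive error in treatment $j$ and a negative error in treatment $l$. Let $G$ have compact closure in the interior of the polygonal set $G_{jl}$. The defining inequalities that involve $s$ or $t$ are strict on this closure, and the others are strict because $\mu(B)\ne0$. So $d\le-c$ and $p_0\ge1-1/k-o(1)>\alpha$. Enlarging $G$ and adding over $j,l$ proves (c).

For (b), the last construction with $j=l$ and $G=(\|\mu\|,\infty)^2$ needs no condition on $\mu$, and gives $\beta_0\ge cuv$. Next take a positive error of size greater than $2\|\mu\|$ in each treatment with $\mu_j<0$. Choose $L$ with $2^ke^{-2L^2/\sigma_0^2}<1/2$. In addition to (11), require $\sqrt b\,\bar Z_j>L$ whenever $\mu_j=0$. By the central limit theorem, $\sqrt b(\bar Z-\mu)$ has a nondegenerate normal limit on $H$, so this requirement has positive limiting probability. Theorem 2(b) gives $p_0>1/2$ for large $b$. Hence $\beta_0\ge cu^m$. Since $p_0$ is unchanged when $X$ is replaced by $-X$, also $\beta_0\ge cv^n$. $\square$

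The next lemma supplies the lower bounds under (E). Write $\beta_T'=\beta_0$ when $T=\Lambda$ and $\beta'_T=\beta_F$ when $T=F$.

**Lemma 3.** *Assume* (E) *with $0<\gamma\le1$ and $0<\lambda<\infty$, and let $\alpha<k^{2-k}$. Let $0\ne\nu\in H$, $x\in\mathcal G_T(\nu)$ and $\eta>0$. There is a fixed set of at most $k-1$ cells with the following property. If $Z$ is $X$ with the errors in these cells replaced by zero, then for every $\sigma_0$, all small $\zeta>0$ and all large $b$,*
$$\beta_T'\ge\exp\Bigl\{-\lambda b^\gamma\Bigl(\sum_jx_j^\gamma+\eta\Bigr)\Bigr\}\,P(|\bar Z-\nu|\le\zeta,\ \sigma\le\sigma_0).$$

*Proof.* Let $\nu_j>0$ be a largest coordinate of $\nu$. We first arrange that $x_j=0$ without increasing $\sum x_i^\gamma$. If $x\ge\nu^-$ coordinatewise, replace $x$ by $\nu^-$. Otherwise $\nu_l+x_l<0$ for some $l\ne j$, and we add $x_j$ to $x_l$ and set $x_j=0$. This preserves $\|x\|$ and does not increase $\sum x_i^\gamma$. Since $\nu_j$ lies between the old values of $\nu_l+x_l$ and $\nu_j+x_j$, the new vector $\nu+x$ is a convex combination of the old one and its image under the transposition of $j$ and $l$. So $x$ remains in $\mathcal G_T(\nu)$.

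Now put $x'_i=(1-\tau)x_i+\tau(\nu_j-\nu_i)$, with $\tau>0$ so small that $\sum(x_i')^\gamma<\sum x_i^\gamma+\eta$. Then $x'_j=0$, and
$$\nu+(x')^\circ=(1-\tau)(\nu+x^\circ),\qquad\|x'\|>(1-\tau)\|x\|.$$
Thus $\nu+(x')^\circ$ is interior to $\|x'\|\mathcal C_T$.

Choose one cell in each treatment $i$ with $x_i'>0$, using different blocks, and require its error to lie in $(bx_i',b(x'_i+\zeta)]$. By (E), this has probability $\exp\{-(\lambda+o(1))b^\gamma\sum(x_i')^\gamma\}$, and it is independent of $Z$. Suppose also that $|\bar Z-\nu|\le\zeta$ and $\sigma\le\sigma_0$. For small $\zeta$ we then have $d\le-c$ if $T=\Lambda$, and $g\ge c$ if $T=F$. By Theorem 1(b) or (c), $p_0$ or $p_F$ is at least $k^{2-k}-o(1)>\alpha$. $\square$

*Proof of Theorem 4.* Lemma 3 with $\nu=\mu$, and the law of large numbers, give the lower bound for $\beta_T'$.

For the upper bound use (8). Since $Ee^{D_{ij}^-}\to1$, we have $P(\|V\|>\eta)\le e^{-b\eta/2}$ for large $b$. Take a positive $\Gamma$ less than the minimum in the theorem. On the compact set $\{x\ge0:\sum x_j^\gamma\le\Gamma\}$, the function $\Delta_T(x,0)$ is bounded away from zero. So (9), with $\eta$ small, gives
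$$\beta_T\le P\Bigl(\sum_jU_j^\gamma>\Gamma\Bigr)+2e^{-cb/\log^2b}.$$

Fix $z>0$ and $0<\lambda'<\lambda$. Put $s=\lambda'(zb)^{\gamma-1}$ and $W_i=\min(D_{ij}^+,zb)$. Then $sW_i\le\lambda'(\varepsilon_{ij}^+)^\gamma$, so by dominated convergence
$$Ee^{sW_i}\le1+sE\bigl[D_{ij}^+e^{\lambda'(\varepsilon_{ij}^+)^\gamma}\bigr]=1+o(s).$$
Hence
$$P(U_j\ge z)=P\Bigl(\sum_iW_i\ge zb\Bigr)\le\exp\{-(\lambda'+o(1))(zb)^\gamma\}.$$
For $\zeta>0$, the event $\sum U_j^\gamma>\Gamma$ is covered by finitely many events $\{U_j^\gamma\ge l_j\zeta\text{ for all }j\}$, with integers $l_j\ge0$ and $\sum l_j\zeta\ge\Gamma-k\zeta$. The $U_j$ are independent, so $\limsup b^{-\gamma}\log\beta_T\le-\lambda'(\Gamma-k\zeta)$. Let $\zeta\to0$, and let $\lambda'$ and $\Gamma$ increase to their limits. $\square$

*Proof of Theorem 5.* The function $\phi$ is concave, and is smooth where $-\min\theta_j<\lambda$. This region contains $\Theta_T$, because $h_T(\theta)>0$ for $\theta\ne0$. If $\lambda<\infty$, then $\Theta_T$ is compact. If $\lambda=\infty$, then $\phi(\theta)\to-\infty$ as $|\theta|\to\infty$ in $H$, because $\log Ee^{s\varepsilon}$ is at least $sE\varepsilon$ and is superlinear as $s\to\infty$. So the maximum is attained.

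For the upper bound, take $\theta$ with $h_T(\theta)-\min\theta_j<\lambda$ and use (8). Lemma 2 and Markov's inequality give
$$\beta_T\le e^{o(b)}\prod_j\Bigl[E\exp\bigl\{-\theta_j(\mu_j+\varepsilon_{1j})+h_T(\theta)D_{1j}^++h_T(-\theta)D_{1j}^-\bigr\}\Bigr]^b .$$
Since $h_T(\theta)-\theta_j<\lambda$, dominated convergence shows that the right side is $e^{-b\phi(\theta)+o(b)}$. Such $\theta$ are dense in $\Theta_T$, so $\beta_T\le e^{-bJ_T+o(b)}$.

For the lower bound, let $\theta$ be a maximizer and let $\nu$ be the gradient of $\phi$ in $H$ at $\theta$. Let $Q$ be the law under which the errors are independent and those of treatment $j$ are tilted by $e^{-\theta_j\varepsilon}$. Then
$$E_Q\bar X=\nu,\qquad dP/dQ=\exp\{b\theta^T\bar X-bJ_T\}.\tag{12}$$

Suppose first that $\nu\ne0$. Then $\lambda<\infty$ and the constraint is active. The constraint function is the support function of $\mathcal C_T-\mathcal C_\Lambda$, and the origin is strictly feasible. The Lagrange condition therefore gives $\nu=s(z-\omega^\circ)$ and $\theta^T\nu=s\lambda$, where $s>0$, $z\in\mathcal C_T$ and $\omega$ is a probability vector. So $x=s\omega$ belongs to $\mathcal G_T(\nu)$, and $\theta^T\nu=\lambda\|x\|$.

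Apply Lemma 3 to this $x$. For suitable $\sigma_0$, the event $\{|\bar Z-\nu|\le\zeta,\ \sigma\le\sigma_0\}$ has $Q$-probability tending to one. For the errors on which it depends, the likelihood ratio is $\exp\{b\theta^T\bar Z-bJ_T+O(1)\}$. Hence
$$\liminf b^{-1}\log\beta'_T\ge-\lambda(\|x\|+\eta)+\theta^T\nu-\zeta|\theta|-J_T=-J_T-\lambda\eta-\zeta|\theta|,$$
and we let $\zeta$ and $\eta$ tend to zero.

Suppose next that $\nu=0$, as is always the case when $\lambda=\infty$. For $z\in H$, the sum of the $l$ largest coordinates is concave in $l$, vanishes at $0$ and $k$, and has maximum $\|z\|/2$. It is thus at least $\|z\|/(2k)$ for $0<l<k$. So $k\|x\|\le\|z\|$ implies $x\prec z$.

Under $Q$, $\sqrt b\,\bar X$ has a centered normal limit. By Lindeberg's theorem, the permutation distribution of $\sqrt b\,\bar X^*$ converges $Q$-almost surely to a fixed nondegenerate normal law on $H$. For any $\alpha<1$ and small $\zeta$, the event $\{\sqrt b\,\|\bar X\|\le\zeta,\ p_0>\alpha\}$ therefore has positive limiting $Q$-probability. By (12), $\beta_T'\ge\beta_0\ge\exp\{-bJ_T-O(\sqrt b)\}$.

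It remains to prove (4). We have $J_F>0$, since $\phi(0)=0$ and the gradient in $H$ at zero is $\mu$. The first inequality holds because $\Theta_F\subset\Theta_\Lambda$. For the second, let $\theta\in H$, $a=\max\theta_j$ and $a'=-\min\theta_j$. From $\sum(a-\theta_j)(\theta_j+a')\ge0$ we get $|\theta|^2\le kaa'$. By the Cauchy–Schwarz inequality,
$$h_F(\theta)+a'\le\frac{a+a'}2+\frac{a'-a}2+\sqrt{k-1}\sqrt{aa'}\le\frac{1+\sqrt k}2\,(a+a').$$
So, with $\tau=2/(1+\sqrt k)$, we have $\tau\Theta_\Lambda\subset\Theta_F$. Concavity gives $\phi(\tau\theta)\ge\tau\phi(\theta)$, and hence $J_F\ge\tau J_\Lambda$. $\square$

## References

Bennett, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* **57** 33–45.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

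Fisher, R. A. (1935). *The Design of Experiments.* Oliver and Boyd, Edinburgh.

He, X., Jurečková, J., Koenker, R. and Portnoy, S. (1990). Tail behavior of regression estimators and their breakdown points. *Econometrica* **58** 1195–1214.

He, X., Simpson, D. G. and Portnoy, S. (1990). Breakdown robustness of tests. *J. Amer. Statist. Assoc.* **85** 446–452.

Hodges, J. L. and Lehmann, E. L. (1956). The efficiency of some nonparametric competitors of the $t$-test. *Ann. Math. Statist.* **27** 324–335.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* **23** 169–192.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.

Kolassa, J. and Robinson, J. (2011). Saddlepoint approximations for likelihood ratio like statistics with applications to permutation tests. *Ann. Statist.* **39** 3357–3368.

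Marshall, A. W., Olkin, I. and Arnold, B. C. (2011). *Inequalities: Theory of Majorization and Its Applications*, 2nd ed. Springer, New York.

Nagaev, S. V. (1979). Large deviations of sums of independent random variables. *Ann. Probab.* **7** 745–789.

Rhee, C.-H., Blanchet, J. and Zwart, B. (2019). Sample path large deviations for Lévy processes and random walks with regularly varying increments. *Ann. Probab.* **47** 3551–3605.

Robinson, J. (1973). The large-sample power of permutation tests for randomization models. *Ann. Statist.* **1** 291–296.

Samonenko, I. and Robinson, J. (2015). A new permutation test statistic for complete block designs. *Ann. Statist.* **43** 90–101.

Shtarkov, Yu. M. (1987). Universal sequential coding of single messages. *Probl. Inf. Transm.* **23** 175–186.

Ylvisaker, D. (1977). Test resistance. *J. Amer. Statist. Assoc.* **72** 551–556.
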